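# When Does the Diagonal Approximation Fail? Orbit Clusters and Ginibre Moments for the Baker's Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic orbits of a chaotic map come in clusters, whose members visit the same places in different orders. In 2013, Gutkin and Osipov predicted the mean cluster size of the baker's map from a conjectured universality at the spectral edge of non-unitary quantum graphs. We prove their prediction. More generally, for de Bruijn quantum graphs on $N$ vertices with scattering amplitudes of equal modulus, we show that all mixed moments of long traces agree with those of a Ginibre matrix, up to total length $\sqrt N(\log_q N)^{1/5}$, where $q$ is the degree. Three regimes of the period $k$ result. (i) For $k\ll\sqrt N$ the diagonal approximation is correct. (ii) For $k\asymp\sqrt N$ it is corrected by a factor $\sinh\lambda/\lambda$, with $\lambda$ proportional to $k^2/N$. (iii) A polylogarithmic factor later, rare orbits dominate the mean cluster size and the random matrix prediction fails. We also locate the spectral radius to within $o(\log N/\sqrt N)$.

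## 1 Introduction

Periodic orbit theory expresses spectral correlations as sums over pairs of orbits. Berry's *diagonal approximation* keeps only pairs of equal orbits [5]. The corrections come from *encounters*, where an orbit nearly meets itself and can be reconnected. Formal summation over well-separated encounters reproduces random matrix theory [6, 7]. A proof must also control orbits whose encounters overlap. These are rare, but can have exponentially many partners.

Gutkin and Osipov isolated this counting problem for the baker's map [2, 3]. They divide phase space into $N$ pieces and place two orbits in one cluster if they make the same transitions equally often. The mean cluster size is then the form factor of a non-unitary quantum graph. They conjectured that the spectral edge of this graph behaves like that of a truncated random unitary matrix, and deduced a formula for periods $k\asymp\sqrt N$. They later proposed the same universality for other open graphs [4]. We address the following question:

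> *Does the sum over all pairs of orbits, with none discarded, obey the random matrix prediction?*

Our approach comes from a different subject. Seleznova [1] computed the signal energy of a random linear recurrent network by indexing Wick pairings with permutations and counting cycles. Her answer at depth $\sqrt{\text{width}}$ is the function $\sinh\lambda/\lambda$ that Gutkin and Osipov predict. We show that the same permutations describe the reconnections of a periodic orbit, and we compare the two sums term by term.

### 1.1 Problem Setting

Fix $q\ge2$, let $p\to\infty$, and put $N=q^p$. Constants $c,C$ may depend on $q$.

Points of period $k$ of the $q$-branch baker's map are coded by cyclic words $w\in[q]^{\mathbb Z_k}$. Words of length $p$ are the *vertices* of the de Bruijn graph, and words of length $p+1$ are its $qN$ *bonds*. The cluster $[w]$ consists of the cyclic words that contain every bond as often as $w$ does. Its size, with rotations divided out, is $\kappa(w)=|[w]|/k$.

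At each vertex $v$, choose a deterministic $q\times q$ matrix $\sigma^v$ with entries of modulus $q^{-1/2}$. Define a matrix $A$ indexed by bonds by $A_{av,\,vc}=\sigma^v(a,c)$, with all other entries zero. The *quantum graph* is $X=DA$, where $D$ is diagonal with independent uniform phases. We study
$$
\textbf{Mean cluster size:}\quad S_{p,k}=q^{-k}\sum_w\kappa(w),\qquad
\textbf{Form factor:}\quad K_{p,k}=\frac1k\,\mathbb E|\operatorname{tr}X^k|^2 .
$$
The failure of unitarity is measured by
$$
\mu=\frac1{qN}\sum_v\|(\sigma^v)^*\sigma^v-I\|_F^2\in[0,q-1].
$$
We set
$$
n=\frac{qN}{\mu}\in(N,\infty],\qquad \lambda=\frac{k^2}{2n}.
$$
If all entries of the $\sigma^v$ equal $q^{-1/2}$, then $\mu=q-1$ and $K_{p,k}=S_{p,k}$. For $q=2$ this is the model of [3].

### 1.2 Contributions

- **Universality of trace moments.** The mixed moments of long traces of $X$ match those of a Ginibre matrix of dimension $n$, with a power-saving error (Theorem 2.1). The graph is fixed and has bounded degree.
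- **The Gutkin–Osipov formula.** We obtain $K_{p,k}=\sinh\lambda/\lambda+o(1)$, and in particular the predicted mean cluster size (Corollary 3.1).
- **Limits of the prediction.** The range of $k$ is optimal up to logarithmic factors. At the critical scale, every moment of $\kappa$ of order above one is exponentially large (Theorem 3.3).

**Outline.** The comparison theorem is in Section 2 and its consequences are in Section 3. Section 4 describes what remains open. Appendix A covers earlier work, and Appendices B and C contain the proofs.

## 2 Trace Moments of the Quantum Graph

For partitions $\mathbf k,\mathbf l$ of $k$, let $z_{\mathbf l}$ be the order of the centralizer of a permutation of cycle type $\mathbf l$, and put
$$
R_X(\mathbf k,\mathbf l)=\frac1{z_{\mathbf l}}\,\mathbb E\Big[\prod_i\operatorname{tr}X^{k_i}\ \overline{\prod_j\operatorname{tr}X^{l_j}}\Big].
$$
Mixed moments with unequal total degrees vanish by rotation invariance. Fix $\tau\in\mathfrak S_k$ of type $\mathbf k$ and define
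$$
R_n(\mathbf k,\mathbf l)=\sum_{\pi\in\mathfrak S_k:\ \pi\tau\text{ has type }\mathbf l}n^{\operatorname{cyc}(\pi)-k},\tag{1}
$$
where $\operatorname{cyc}$ counts cycles. For integer $n$, this equals $R_G(\mathbf k,\mathbf l)$ for an $n\times n$ matrix $G$ with independent $\mathcal N_{\mathbb C}(0,1/n)$ entries (Lemma B.1). For $n=\infty$ only the identity contributes.

**Theorem 2.1 (Ginibre moments).** *Suppose that $k\le p^{1/5}\sqrt N$ and that every part of $\mathbf k$ is at least $p^2$. Then, uniformly in $\mathbf k$ and in the matrices $\sigma^v$,*
$$
\sum_{\mathbf l\vdash k}\big|R_X(\mathbf k,\mathbf l)-R_n(\mathbf k,\mathbf l)\big|=O(N^{-1/200}).
$$

The terms of (1) are monotone in $n$, and their total over all $\mathbf l$ is $\prod_{j<k}(1+j/n)$. Rounding $n$ to an integer therefore costs only $N^{-1+o(1)}$.

**Remark 1 (Edge statistics).** For smooth $\phi$ with compact support in $(0,\infty)$, put
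$$
Z_\phi(X)=N^{-1/2}\sum_k\phi(k/\sqrt N)\operatorname{tr}X^k .
$$
This holomorphic linear statistic probes the spectrum on scale $N^{-1/2}$ at the point $1$. Every fixed joint moment of such statistics and their conjugates differs from its Ginibre value by $O(N^{-1/200})$. Indeed, with $a$ plain and $a'$ conjugated factors there are $O(N^{a/2})$ choices of $\mathbf k$, and $z_{\mathbf l}=O(N^{a'/2})$.

**Remark 2 (Closed graphs).** If every $\sigma^v$ is unitary, then $n=\infty$. The off-diagonal terms cancel, even though a typical orbit at the top of the range has a diverging number of encounters.

**Remark 3 (Unequal weights).** The assumption of equal moduli cannot simply be dropped. Take $q=5$ and $\sigma^v(a,c)=\sqrt{P_c}$, with $P=(0.26,0.26,0.16,0.16,0.16)$. Let $k=\lceil2.1^p\rceil$. Since $2.1^2\sum_cP_c^2<1$, a $P$-random word repeats no vertex with probability tending to one.

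However, the $2^k$ words in the first two letters lie in at most $(k+1)^{2^{p+1}}$ clusters. Cauchy–Schwarz gives
$$
K_{p,k}\ge k^{-1}\,1.04^k\,(k+1)^{-2^{p+1}}\to\infty .
$$

### 2.1 Proof Idea

As in [1], each term of a trace moment is indexed by a permutation $\pi$, and the reconnected orbits are the cycles of $\pi\tau$. In the Ginibre sum, each transposition in $\pi$ has weight $1/n$. In the quantum graph, the amplitudes of an isolated encounter also sum to exactly $1/n$. The main terms therefore agree.

Overlapping encounters form what we call a *tangle*. Concavity of block entropy shows that a tangle with many reconnections must repeat shorter words very often. Such repetitions can be bounded by a martingale argument. This controls a moment of the number of reconnections whose order, in the worst case, exceeds one by only a multiple of $(\log p)/p$. Through Hölder's inequality, that margin suffices to sum over all locations of the tangle.

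## 3 Period–Resolution Scaling Regimes

**Corollary 3.1 (Form factor and cluster size).** *Uniformly for $p^2\le k\le p^{1/5}\sqrt N$,*
$$
K_{p,k}=\frac{\sinh\lambda}{\lambda}+O(N^{-1/200}),
$$
*where the ratio is $1$ at $\lambda=0$. The same formula holds for $S_{p,k}$ with $\lambda=(1-1/q)\,k^2/(2N)$.*

### 3.1 Subcritical Regime: $k=o(\sqrt N)$

Here $\lambda\to0$, so $K_{p,k}\to1$ for $k\ge p^2$. The walk on the graph mixes in $p$ steps, and the diagonal approximation survives exponentially longer than that.

### 3.2 Critical Regime: $k\sim t\sqrt N$

For the binary baker's map,
$$
S_{p,k}\longrightarrow\frac4{t^2}\sinh\frac{t^2}4 .
$$
This is the prediction of [3] in our normalization. Higher moments give the following.

**Corollary 3.2 (Traces and spectral radius).** *If $k\sim t\sqrt N$ with $t>0$, then $\operatorname{tr}X^k/\sqrt{kK_{p,k}}$ converges in law to $\mathcal N_{\mathbb C}(0,1)$. Moreover, the spectral radius satisfies*
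$$
\frac{\sqrt N}{\log N}\,\big(\rho(X)-1\big)\to0\quad\text{in probability.}
$$

### 3.3 Supercritical Regime: $k\gg\sqrt N$

Corollary 3.1 extends a short way into this regime. Soon afterwards, words of about half the maximal entropy take over.

**Theorem 3.3 (Rare orbits).**

1. *If $p$ is large and $k\ge Cp\log p\,\sqrt N$, then $S_{p,k}\ge e^{k/p}$.*
2. *If $s>1$ and $k\sim t\sqrt N$ with $t>0$, then $q^{-k}\sum_w\kappa(w)^s\ge e^{c_sk}$ for some $c_s>0$ and all large $p$.*

For $k\le N/p$ the random matrix prediction is at most $e^{k/(2p)}$, so part 1 rules it out. Part 2 shows that no moment bound of fixed order above one could prove Corollary 3.1.

## 4 Discussion

For the baker's map, the expansion in encounters is correct to all orders at the critical scale. The scattering matrices enter only through $\mu$. The uniform baker's map is a borderline case, since rare orbits become dominant within a logarithmic factor of the period at which encounters first appear.

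### 4.1 Limitations and Future Work

We prove the cluster formula and the trace moment form of edge universality. We do not prove convergence of the eigenvalue density or point process, which is also part of the conjectures in [3, 4]. Moments of holomorphic statistics do not immediately give these.

The entropy argument uses the de Bruijn structure, so other graphs need a different estimate for tangles. The exact breakdown point of the cluster formula, between $p^{1/5}\sqrt N$ and $Cp\log p\,\sqrt N$, is also left open.

## A Related Work

### A.1 Periodic Orbits on Graphs

Quantum graphs were proposed as models of quantum chaos in [8], and binary graphs were studied in [9]. Encounter expansions were developed in [6, 7] and, for graphs, in [10]. Cluster sizes at fixed $p$ were computed in [2]. The joint limit in [3] is conditional on universality, and the evidence in [4] is numerical and semiclassical.

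Maltsev and Osman [11] obtain rigorous mesoscopic statistics for random quantum graphs. In their regular graph model the graph itself is averaged, and orbit lengths stay below the square-root scale.

### A.2 Counting Eulerian Circuits

Counting words with given transition frequencies goes back to the BEST theorem and to Whittle [18]. The Poisson structure of repeats in a *typical* word, and the resulting reconstructions, are known from DNA sequencing [12, 13]. Such distributional results do not control the mean, as Remark 3 and Theorem 3.3 illustrate.

Han [17] counts Eulerian trails to bound powers of inhomogeneous random matrices. Those estimates resolve the edge only when the entry variances are small, whereas ours equal $1/q$.

### A.3 Powers of Ginibre Matrices

The formula we take from [1] rests on the enumeration of products of two long cycles [14, 15]. Its relation to eigenvalue traces is developed in [16].

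## B Proof of Theorem 2.1

Let $\Omega$ be the disjoint union of the circles $\mathbb Z_{k_i}$, let $\tau(i)=i+1$, and let $w\in[q]^\Omega$ be uniform. Put
$$
v_i=w_i\cdots w_{i+p-1},\qquad e_i=w_i\cdots w_{i+p}.
$$
Write $\ell(u)$ for the number of occurrences of a word $u$ in $w$, and set
$$
M(w)=\frac{\prod_v\ell(v)!}{\prod_e\ell(e)!}.
$$
This is a product of multinomial coefficients, one for each vertex. Throughout, $p$ is large and $e^{k^2/2N}=N^{o(1)}$.

### B.1 Trace moments as sums over permutations

Let $\mathfrak S(w)$ be the group of permutations $\pi$ of $\Omega$ with $v_{\pi(i)}=v_i$ for all $i$. For such $\pi$, define the number of modulus one
$$
\Theta(w,\pi)=\prod_{i\in\Omega}q\,\sigma^{v_i}(w_{i-1},w_{i+p})\,\overline{\sigma^{v_i}(w_{i-1},w_{\pi(i)+p})}.
$$

**Lemma B.1.** *We have $R_X(\mathbf k,\mathbf l)=\mathbb E\,r_{\mathbf l}(w)$, where*
$$
r_{\mathbf l}(w)=\frac1{\prod_e\ell(e)!}\sum_{\pi\in\mathfrak S(w):\ \pi\tau\text{ has type }\mathbf l}\Theta(w,\pi).
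$$
*In particular, $\sum_{\mathbf l}|r_{\mathbf l}(w)|\le M(w)$. For integer $n$, we also have $R_G=R_n$.*

*Proof.* Expand the plain traces over words $w$. Expand the conjugated traces over words $w'$ on a set $\Omega'$ whose shift $\tau'$ has type $\mathbf l$. The phases average to one if $w$ and $w'$ have the same bond counts, and to zero otherwise. In the first case there are $\prod_e\ell(e)!$ bijections $\varphi:\Omega'\to\Omega$ with $e'_x=e_{\varphi(x)}$.

Conversely, a bijection $\varphi$ defines a word $w'$ exactly when consecutive bonds fit together. This means that $\pi=\varphi\tau'\varphi^{-1}\tau^{-1}$ lies in $\mathfrak S(w)$. Every $\pi$ for which $\pi\tau$ has type $\mathbf l$ arises from $z_{\mathbf l}$ bijections. In $w'$, the bond $e_{i-1}$ is followed by $e_{\pi(i)}$, so the pair $(w,w')$ has amplitude $q^{-k}\Theta(w,\pi)$. This gives the formula. The bound follows from $|\mathfrak S(w)|=\prod_v\ell(v)!$.

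For $G$, replace the $v_i$ by arbitrary indices in $[n]$. Wick's theorem sums over the same bijections with weight $n^{-k}$. The constraint $v_{\pi(i)}=v_i$ leaves $\operatorname{cyc}(\pi)$ indices free, as in [1]. ∎

### B.2 Isolated encounters and the main term

A *match* is a pair of distinct positions $\{i,i'\}$ with $v_i=v_{i'}$. It is a *fork* if also $w_{i+p}\ne w_{i'+p}$. The *window* of $i$ is the interval $[i,i+p]$.

Fix a partition of each circle into arcs, called *cells*, with lengths in $[p,2p)$. Each circle has at least $p/2$ cells. A cell is *active* if it meets the window of a matched position. An *island* is a maximal connected union of active cells, so it is a proper arc or a whole circle. Link two islands when a match joins them, and call the connected components *groups*.

A group is an *encounter* if it consists of two proper arcs and its matches are exactly
$$
\{i+s,\,i'+s\},\qquad 0\le s\le s_0,
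$$
with $i$ in one arc and $i'$ in the other. Only the last of these matches is a fork, so an encounter contributes a factor $2$ to $M$.

The *tangle* $U(w)$ is the union of all other groups. The word is *regular* if its tangle is empty.

A set $F$ of pairs of positions is *spread* if its $2|F|$ endpoints are at mutual distances at least $2p$. Different circles are infinitely far apart. There are at most $(k^2/2)^s/s!$ spread sets of size $s$, and each consists of matches with probability $N^{-s}$. Let $Y(w)$ count the spread sets of at most $p$ matches, including the empty set.

**Proposition B.2 (Tangles are negligible).**
$$
\mathbb E\big[(M+Y)\,\mathbf 1_{\{U(w)\ne\emptyset\}}\big]\le N^{-1/120+o(1)}.
$$

The proof occupies Sections B.3–B.5. We first deduce the theorem.

*Proof of Theorem 2.1.* **Regular words.** If $w$ is regular, then $\mathfrak S(w)$ is generated by disjoint transpositions, one for each match. Let $f_0,\dots,f_{s_0}$ be those of one encounter. For $s<s_0$, the two positions of $f_s$ carry the same bond. Replacing $\varphi$ by $f_s\varphi$ thus leaves $w'$ unchanged and replaces $\pi$ by $\pi f_sf_{s+1}$.

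Hence $\Theta$ and the type of $\pi\tau$ depend only on the parity of the number of transpositions used in each encounter. Either parity is obtained in $2^{s_0}$ ways, which cancels that encounter's factor in $\prod_e\ell(e)!$. Represent odd parity by the fork. Writing $\pi_F$ for the product of the transpositions in $F$, we obtain
$$
r_{\mathbf l}(w)=\sum_{F\text{ spread}:\ \pi_F\tau\text{ has type }\mathbf l}\chi_F(w).\tag{2}
$$
Here $\chi_F=\Theta(w,\pi_F)$ if every pair of $F$ is a fork, and $\chi_F=0$ otherwise.

**The weight of a fork.** Now average $\chi_F$ over all words. Different pairs of a spread set involve disjoint letters. Each pair contributes
$$
\frac{q^2}{N^2q^4}\sum_v\sum_{a,a'}\sum_{c\ne c'}
\sigma^v(a,c)\overline{\sigma^v(a,c')}\,\sigma^v(a',c')\overline{\sigma^v(a',c)}
=\frac{qN\mu}{N^2q^2}=\frac1n,
$$
because $(\sigma^v)^*\sigma^v$ has unit diagonal. So $\mathbb E\chi_F=n^{-|F|}$, which is the weight of $\pi_F$ in (1).

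The error from using (2) on irregular words, summed over $\mathbf l$, is at most
$$
\mathbb E\big[(M+Y)\mathbf 1_{\{U(w)\ne\emptyset\}}\big]+\sum_{s>p}\frac{(k^2/2N)^s}{s!}\le N^{-1/120+o(1)}.
$$

**The remaining Ginibre terms.** All permutations together have weight $\prod_{j<k}(1+j/n)\le e^\lambda$. By a union bound, there are at least
$$
\frac{(k^2/2)^s}{s!}\Big(1-\frac{8s^2p}{k}\Big)
$$
spread sets of size $s$. The permutations that do not come from spread sets therefore have total weight at most $8(\lambda+\lambda^2)e^\lambda p/k$. Since $\lambda/k\le k/N$, this is at most $N^{-1/2+o(1)}$. ∎

### B.3 The probability of a tangle

Fix a nonempty union $U$ of $b$ cells with $m$ connected components, and put $T=|U|$. Then $pb\le T\le2pb$, and $U$ contains at most $2b/p$ whole circles. Cut each whole circle at one point, and order the positions of $U$ component by component.

Let $\mathcal T_U$ be the event that $w|_U$ extends to some word whose tangle is $U$. This event depends only on $w|_U$. Put
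$$
h=\max\{b/10,\ 5m/8\},\qquad
\Lambda=\log(N/T)\ge(\tfrac12-o(1))\log N .
$$
All error terms below are uniform in $U$.

**Lemma B.3.** $\mathbb P(\mathcal T_U)\le p^{Cb}(T/N)^h\le e^{-(1-o(1))h\Lambda}$.

*Proof.* The second inequality follows from $b\le10h$. We prove the first separately for each of the two exponents in $h$.

**The exponent $b/10$.** Take a maximal family of matched positions in $U$ with disjoint windows. A window meets at most two cells. By maximality, every cell of $U$ meets a chosen window or is adjacent to a cell that does. So the family has at least $b/4$ members.

First expose the $p$ letters on either side of each cut. Discard the at most $6b/p$ chosen windows that meet these letters. At least $b/5$ positions remain, and we select a partner for each. Either $d=\lceil b/10\rceil$ of them come after their partners, or $d$ come before them.

Expose the other letters in increasing order in the first case, and in decreasing order in the second. For given positions and partners, $dp$ letters must each equal a letter exposed earlier. This includes partners whose $p$-word crosses a cut, since those letters were exposed first. Hence
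$$
\mathbb P(\mathcal T_U)\le2\binom Td T^dN^{-d}\le p^{Cb}(T/N)^{b/10}.
$$

**The exponent $5m/8$.** Ignore groups of at most two islands that contain a whole circle. These contain at most $4b/p$ islands in total. In every other group, with $s$ islands, select matches as follows.

1. If $s\ge3$, take $s-1$ matches that form a spanning tree on the islands. Exposing islands from the root outwards, they hold with probability $N^{-(s-1)}$.

2. If $s\le2$ and some match lies within one island, take that match. Add a linking match if $s=2$. The probability is $N^{-s}$.

3. Otherwise there are two proper arcs, and every match $(i,i')$ joins one to the other. Since the group is not an encounter, it has two matches $(i,i')$ and $(j,j')$ with either $i'-i\ne j'-j$ or $|j-i|>p$. Indeed, two matches with equal shifts and $|j-i|\le p$ force all the matches between them.

   If $|j-i|\ge p/4$ or $|j'-i'|\ge p/4$, then one arc prescribes at least $5p/4$ letters of the other. If both are smaller than $p/4$, then the shifts differ, and the first arc repeats a word of length at least $3p/4$. A further $p$ letters of the second arc are then prescribed. In either case the probability is at most $N^{-5/4}$.

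Each group thus has probability at most $N^{-\max\{s-1,\,5s/8\}}$, and different groups use different letters.

Root each group. The selection is specified by a bounded label and at most two positions for each island, together with one position of $U$ for each non-root island. With $d$ non-root islands, the number of selections is at most
$$
C^m\prod_I(|I|+1)^2\,T^d\le p^{Cb}T^d,
$$
where $I$ runs over the islands. Each selection has probability at most $N^{-a}$, where $a=\max\{d,\frac58(m-4b/p)\}$. Now use $T^dN^{-a}\le(T/N)^a$ and $N^{b/p}=q^b$, and sum over $d\le m$. ∎

### B.4 The number of reconnections of a tangle

Let $\ell_U(u)$ count the occurrences of $u$ lying entirely in $U$, and define
$$
\Phi_j=\sum_{|u|=j}\ell_U(u)\log\ell_U(u).
$$
When $U(w)=U$, let $M_U$ be the factor of $M$ that comes from the vertices matched in $U$.

**Lemma B.4.** *Put $\varepsilon=\log p/\log N$. If $U(w)=U$ and $1\le j<p$, then*
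$$
(1+\varepsilon)\log M_U\le\frac{\Phi_j}{p-j}.
$$

*Proof.* Replace every letter outside $U$ by its own new symbol. Reading the resulting word from a uniform position gives a stationary process whose block entropies are $\log k-\Phi_j/k$. Block entropy is concave in $j$, so
$$
\Phi_j\ge\Phi_p+(p-j)(\Phi_p-\Phi_{p+1}).\tag{3}
$$

Let $\mathcal B$ be the set of vertices matched in $U$ that are left along at least two different bonds. Other vertices contribute $1$ to $M_U$. For $v\in\mathcal B$, with $e$ running over its outgoing bonds,
$$
\frac{\ell(v)!}{\prod_e\ell(e)!}\le\frac12\,\frac{\ell(v)^{\ell(v)}}{\prod_e\ell(e)^{\ell(e)}}.
$$
This says that a multinomial vector equals its mean with probability at most $1/2$. To see it, take a nondegenerate binomial marginal. Each neighbor of its integer mean has at least half the probability of the mean.

Multiplying over vertices and using (3) gives
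$$
\log M_U\le\Phi_p-\Phi_{p+1}-|\mathcal B|\log2
\le\frac{\Phi_j}{p-j}-\sum_{v\in\mathcal B}\Big(\frac{\ell(v)\log\ell(v)}p+\log2\Big).
$$
Since $x\log(1/x)\le\log2$ for $x>0$, each summand is at least $\ell(v)(\log p)/p$. Finally, a multinomial coefficient is at most $q^{\ell(v)}$, so $\sum_{v\in\mathcal B}\ell(v)\ge\log M_U/\log q$. ∎

**Lemma B.5.** *If $j\le p$ and $q^j\ge T$, then $\mathbb E\,e^{\Phi_j/j}\le C^{T/j}$.*

*Proof.* Consider first the intervals of length $j$ in $U$ that cross no cut. For the one starting at $i$, let $a_i$ be one plus the number of earlier such intervals with the same content. Given all letters before $i$, each earlier interval agrees with it with probability $q^{-j}$, even if the two overlap. So the conditional mean of $a_i$ is at most $1+T/q^j\le2$.

Split the starting points into residue classes modulo $j$, a standard device for dependent variables [19]. Intervals in one class are disjoint, so successive conditioning bounds the expected product of their $a_i$. Hölder's inequality over the $j$ classes gives
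$$
\mathbb E\prod_ia_i^{1/j}\le2^{T/j}.
$$

Without the intervals that cross cuts, $\prod_ia_i$ would equal $\prod_{|u|=j}\ell_U(u)!$. There are at most $2bj/p$ such intervals, and each multiplies this product by at most $T\le N$. After taking $j$-th roots they cost at most $q^{2b}\le q^{2T/j}$. The inequality $\ell^\ell\le e^\ell\ell!$ completes the proof. ∎

### B.5 Summation over tangles

*Proof of Proposition B.2.* For fixed $U$, put
$$
j=\lceil\log_qT\rceil,\qquad
r=\frac{(1+\varepsilon)(p-j)}{j},\qquad
y=\log\frac{p^{0.24}\sqrt N}{T}\ge0.04\log p .
$$
Since $\varepsilon\Lambda\ge(\frac12-o(1))\log p$, we have
$$
1-\frac1r\ \ge\ \frac{\log(N/T^2)+\varepsilon\Lambda-3\log q}{(1+\varepsilon)\Lambda}\ \ge\ \frac{2y}{(1+\varepsilon)\Lambda}>0.\tag{4}
$$
Also $T/j=o(by)$. Indeed, if $T\ge N^{1/4}$, then $p/j\le4$ and $y\to\infty$. Otherwise $y\ge cp$ and $j\ge\log_qp\to\infty$.

Let $Y^{\rm out}$ count all spread sets of matches whose $p$-words lie outside $U$. It is independent of $w|_U$ and has mean at most $e^{k^2/2N}$.

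**The term $M$.** On $\{U(w)=U\}$, every set of forks of encounters is counted by $Y^{\rm out}$. Lemma B.4 therefore gives $M\le Y^{\rm out}e^{\Phi_j/(jr)}$. By Hölder's inequality, Lemmas B.3 and B.5, and (4),
$$
\mathbb E\big[M\mathbf 1_{\{U(w)=U\}}\big]
\le e^{k^2/2N}C^{T/j}\,\mathbb P(\mathcal T_U)^{1-1/r}
\le e^{k^2/2N}e^{-(2-o(1))hy}.\tag{5}
$$

**The term $Y$.** A spread set has at most one endpoint in each cell. On the same event we thus have $Y\le Y^{\rm out}\,T^{2\min(b,p)}$.

The last factor is $e^{o(by)}$. If $b\le p^3$, then $\log T=O(\log p)$ and $y\ge cp$. If $b>p^3$, then $p\log T=O(p^2)=o(b)$. Moreover $\Lambda\ge2y$, because $T\ge p$. By Lemma B.3, the final bound in (5) also holds for $Y$.

**Counting locations.** Let $y_b=\log(p^{0.24}\sqrt N/(pb))$, so that $0\le y_b-y\le\log2$. To specify $U$, choose the first cell and the length of each component. For given $b$ and $m$, the number of choices is at most
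$$
2^b\Big(\frac{ek}{pm}\Big)^m\le(2e)^b\Big(\frac k{pb}\Big)^m\le e^{2b+my_b}.
$$
Recall that $m\le8h/5$ and $b\le10h$. Summing (5) gives
$$
\mathbb E\big[(M+Y)\mathbf 1_{\{U(w)\ne\emptyset\}}\big]
\le2e^{k^2/2N}\sum_{1\le b\le k/p}b\,e^{-by_b/30}.
$$
For $pb\le N^{1/4}$ we have $y_b\ge\frac14\log N$, and these terms sum to $O(N^{-1/120})$. All other terms have $b\ge N^{1/5}$ and $y_b\ge30$, so their sum is smaller. ∎

## C Proofs for the Scaling Regimes

*Proof of Corollary 3.1.* We have $K_{p,k}=R_X((k),(k))$. Apply the cycle count from [1, Appendix B.2] (see also [14, 15]). It states that, with $\gamma$ running over all $k$-cycles,
$$
R_n((k),(k))=\sum_\gamma n^{\operatorname{cyc}(\gamma\tau^{-1})-k}
=\frac n{k(k+1)}\Big[\prod_{j=0}^k\Big(1+\frac jn\Big)-\prod_{j=0}^k\Big(1-\frac jn\Big)\Big].
$$
This is the signal energy $Q_{n,k-1}$ of [1].

With $a=k(k+1)/(2n)$, the two products equal $\exp(\pm a+O(ak/n))$. The expression is therefore $\sinh a/a+O(e^ak/n)$, and $a-\lambda=k/(2n)$. For $n=\infty$ it equals $1$. Theorem 2.1 finishes the proof. ∎

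*Proof of Corollary 3.2.* **The Gaussian limit.** Fix $a\ge1$ and let $\mathbf k$ consist of $a$ parts equal to $k$. Then
$$
\mathbb E|\operatorname{tr}X^k|^{2a}=a!\,k^aR_X(\mathbf k,\mathbf k).
$$
In $R_n(\mathbf k,\mathbf k)$, the permutations that preserve every circle contribute exactly $R_n((k),(k))^a$. By the last step of Section B.2, among the others we need only consider the $\pi_F$ with $F$ spread.

The endpoints of $F$ cut the circles into arcs, and the cycles of $\pi_F\tau$ are unions of these arcs. Suppose that some pair of $F$ joins two circles. Then some cycle meets both. To have length $k$, it must contain a proper nonempty subset of the arcs of one circle. For a fixed cyclic arrangement of $F$, this length requirement is a nontrivial linear equation in the endpoints. So only a fraction $O_{a,s}(1/k)$ of the sets of size $s$ contribute.

By dominated convergence in $s$, their total weight tends to zero. Hence $R_X(\mathbf k,\mathbf k)=K_{p,k}^a+o(1)$. Unbalanced moments vanish, and the method of moments gives the Gaussian limit.

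**The lower bound on $\rho$.** With probability tending to one, $qN\rho(X)^k\ge|\operatorname{tr}X^k|\ge1$. Thus
$$
\log\rho(X)\ge-(1+o(1))\frac{\log N}{t\sqrt N}.
$$
This holds for every fixed $t>0$.

**The upper bound on $\rho$.** Let $k'=\lfloor p^{1/5}\sqrt N\rfloor$ and $k=k'-p-1$. The nonzero terms of $\mathbb E\|X^k\|_F^2$ correspond to pairs of linear words of length $k'$ with the same first bond, last bond and bond counts. Each term has modulus $q^{-k}$. Closing the two words into circles puts them in one cluster. By Corollary 3.1,
$$
\mathbb E\rho(X)^{2k}\le\mathbb E\|X^k\|_F^2\le qNk'\,S_{p,k'}\le N^{3/2+o(1)}.
$$
Markov's inequality gives $\log\rho(X)\le(\log N)/k=o(\log N/\sqrt N)$ with probability tending to one. ∎

*Proof of Theorem 3.3.* For $1<\beta\le q$, let $\mathcal L_k$ be the set of words of length $k$ that occur in $\beta$-expansions of numbers in $[0,1)$. These words use at most $q$ letters, and the family is closed under taking subwords. Rényi [20] proved that
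$$
\beta^k\le|\mathcal L_k|\le\frac{\beta^{k+1}}{\beta-1}.
$$

Put $L=|\mathcal L_{p+1}|$. The cluster of a word in $\mathcal L_k$ is determined by its first and last $p$ letters and by its bond counts as a linear word. So $\mathcal L_k$ meets at most $J=N^2\binom{k+L}{L}$ clusters. For $s\ge1$, convexity gives
$$
\sum_w|[w]|^s\ge\frac{\beta^{k(1+s)}}{J^s}.
$$
Consequently,
$$
\log\Big(q^{-k}\sum_w\kappa(w)^s\Big)
\ge k\log\frac{\beta^{1+s}}q-s\Big[L\log\Big(e+\frac{ek}L\Big)+\log(kN^2)\Big].
$$

For part 1, take $s=1$ and $\beta=\sqrt q\,e^{1/p}$. The first term is $2k/p$, and $L=O(\sqrt N)$. The bracket is $O(\sqrt N\log(e+k/\sqrt N))$. It is at most $k/p$ once $k\ge Cp\log p\,\sqrt N$ with $C$ large enough.

For part 2, take $\beta=q^\alpha$ with $1/(1+s)<\alpha<1/2$. The first term is a positive multiple of $k$, while the bracket is $O(N^\alpha\log N)=o(k)$. ∎
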